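# Kernel-Oblivious Density Summaries for Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For data on a road network, kernel density estimates are naturally defined with shortest-path distance. The usual kernels then need not be positive definite and no grid is available, so the Euclidean coreset constructions do not apply. We show that every network excluding a fixed minor, with arbitrary edge lengths, has a *sparse feature map*. Each vertex has polylogarithmically many nonzero features. Every standard continuous kernel, at every center and bandwidth, is exactly a linear function of these features, with polylogarithmic norm. This gives a coreset of size $\frac1\varepsilon\,\mathrm{polylog}\frac1\varepsilon$ that serves all these kernels and bandwidths at once. It also gives a linear sketch of size near-linear in $1/\varepsilon$ that supports insertions, deletions and merging. The dependence on $\varepsilon$ is optimal up to logarithms. A class of graphs that excludes no minor has no summaries of bounded size at all.

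**Keywords:** kernel density estimate (KDE), coresets, linear sketches, minor-free graphs

## 1. INTRODUCTION

Suppose a database records traffic accidents, and we want their density near a given intersection. Accidents across a river should count for little if the nearest bridge is miles away. For this reason, spatial analysts evaluate kernels on distances along the network [21, 26].

Zheng, Jestes, Phillips and Li [27] showed how to replace a large point set in the Euclidean plane by about $1/\varepsilon$ points, up to logarithms, while changing its kernel density estimate by at most $\varepsilon$. Their methods rest on one hierarchy of grid cells, which can be built without knowing the kernel or the bandwidth. Their two-dimensional experiments use points on road networks, and they close by asking about non-Euclidean data. We ask which networks admit such summaries under their own metric.

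Even a planar network may have arbitrarily large doubling dimension, so no hierarchy of small cells will do. Bridges and tunnels add a second difficulty, since shortest paths can cross without meeting.

**Our contributions.** We show that the networks with small summaries are exactly those that exclude a minor.

- Every such network has a sparse feature map that represents all admissible kernels and all bandwidths (Theorem 1). This map takes over the role of the grid.
- Every data set has one coreset of size $\frac1\varepsilon\log^{O(1)}\frac1\varepsilon$ for all these kernels and bandwidths (Theorem 2). The best earlier bound we know has exponent $2-2/r$ for $K_r$-minor-free networks, and $8/5$ for planar ones.
- On a network with $N$ vertices, a linear sketch with $\frac1\varepsilon\log^{O(1)}N$ counters gives the same accuracy under insertions and deletions (Theorem 3).
- In any class that excludes no minor, summaries have unbounded size even for constant $\varepsilon$ (Theorem 4).

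The proof has two main steps. An area argument shows that distance functions in a disc are two-dimensional once additive constants are ignored. A crossing argument then shows that the shortest paths using the non-planar parts can be routed through few hubs.

Section 2 formulates the problem and Section 3 reviews related work. Section 4 treats a disc, and Section 5 treats minor-free networks. Section 6 derives the summaries and Section 7 concludes. Three routine proofs are in the Appendix.

## 2. PROBLEM FORMULATION

A *network* is a connected undirected graph $G$ with $N$ vertices and positive edge lengths. Its shortest-path distance is $d$. We fix $r\ge5$ and assume that $G$ has no $K_r$ minor. All constants, including exponents written $O(1)$, depend only on $r$. Logarithms are binary. Data and queries are vertices; points inside edges can be included by subdivision.

A kernel is *admissible* if
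$$\kappa(z)=\int_0^\infty (1-z/\tau)_+\,d\mu(\tau) \tag{1}$$
for a finite signed measure $\mu$. We write $\|\kappa\|$ for the total variation of $\mu$. Since $d\mu=\tau\,d\kappa'(\tau)$, this is a bounded-variation condition on the slope. Examples are:

- Gaussian: $\kappa(z)=e^{-z^2/2}$, with $\|\kappa\|<2$.
- Epanechnikov: $\kappa(z)=(1-z^2)_+$, with $\|\kappa\|=3$.
- Triangle, Laplace, and every continuous convex $\kappa$ decreasing from $1$ to $0$, with $\|\kappa\|=1$.

For a multiset $P$ of vertices and a bandwidth $\sigma>0$, let
$$\mathrm{KDE}_P(x)=\frac1{|P|}\sum_{p\in P}\kappa\big(d(x,p)/\sigma\big).$$

**Definition 1 (Oblivious approximation).** A multiset $Q$ of points of $P$ is an *oblivious $\varepsilon$-approximation* if $|\mathrm{KDE}_P(x)-\mathrm{KDE}_Q(x)|\le\varepsilon\|\kappa\|$ for every vertex $x$, every $\sigma>0$ and every admissible $\kappa$. □

By (1), it suffices to treat the triangle kernel at all bandwidths.

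We work with matrices having $n^{O(1)}$ rows and columns, for a size parameter $n\ge4$.

**Definition 2 (Light matrices).** A *$(t,B)$-factorization* of $M$ is an identity $M(x,p)=\langle u_x,\Phi(p)\rangle$ in which $\|u_x\|_2\le B$, and $\Phi(p)$ has at most $t$ nonzero entries, all in $[-1,1]$. The matrix is *light* if it has such a factorization with $t,B\le\log^{O(1)}n$. □

A matrix is *additive* if it has the form $a(x)+b(p)$. A *rectangle* is a set of rows times a set of columns. A partition into rectangles is *thin* if each row and each column meets $\log^{O(1)}n$ of them. The common refinement of $O(1)$ thin partitions is thin.

**Lemma 1.**

(a) *Let $M$ be a sum of matrices supported on rectangles, each with a $(t,B)$-factorization. If each row meets at most $a$ rectangles and each column at most $b$, then $M$ has a $(bt,\sqrt a\,B)$-factorization.*

(b) *An additive matrix with entries in $[-s,s]$ has a $(2,3s)$-factorization.*

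(c) *A matrix with $m$ columns and entries in $[-s,s]$ has a $(1,s\sqrt m)$-factorization.*

**Lemma 2.**

(a) *For any numbers $a(x),b(p)$ there is a thin partition with the following property. On each rectangle, either $a(x)>b(p)$ throughout, or $a(x)\le\theta\le b(p)$ throughout for a single number $\theta$. Consequently, a minimum of $O(1)$ additive matrices is additive on each rectangle of a thin partition.*

(b) *Place the rows and columns at nodes of a tree. There is a thin partition in which each rectangle has a node lying on all its row-to-column paths. If the tree has maximum degree $3$, we can require that each rectangle lies at one node or has its rows separated from its columns by one edge.*

## 3. BACKGROUND AND RELATED WORK

The planar Euclidean bounds of [27] build on the matchings of Phillips [22]. Phillips and Tai [23] obtained size $O(\frac1\varepsilon\sqrt{\log(1/\varepsilon)})$ in every fixed dimension for a broad class of positive definite kernels. Tai [24] and Bozzai and Rothvoss [6] sharpened this for particular kernels. These later results use positive definiteness to factor the kernel matrix. On a network, the factorization has to come from the graph.

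The baseline for networks is VC-dimension. Balls in $K_r$-minor-free graphs have VC-dimension at most $r-1$ [5, 8], and the weighted case follows by subdividing edges. So a random sample of size $O(1/\varepsilon^2)$ approximates every ball [18], and discrepancy methods reduce the exponent to $2-2/r$ [19]. The same approach gives $k$-median coresets with near-quadratic dependence on $1/\varepsilon$ [9]. Approximating balls cannot reach exponent $1$. Every finite subset of the plane embeds isometrically in a planar network, and discs require $\Omega(\varepsilon^{-4/3})$ points [3]. This is also why the Ball kernel must be excluded.

Li and Parter [17] introduced distance patterns to a face of a planar graph. For unweighted graphs, Fredslund-Hansen, Mozes and Weimann [13] recently proved the tight quadratic bound on their number. Our Lemma 4 is a weighted, approximate and localized counterpart. Its proof draws on Ivanov's use of cyclically ordered distance functions to bound area [16], and on the planar argument limiting the vertices of a three-site Voronoi diagram [15].

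We also use shortest-path separators [2, 25], tree-cotree decompositions [12], the VC-dimension of shortest paths [1], and the graph minor structure theorem in the form given in [10]. Passing from a factorization to a coloring is standard [4, 20].

## 4. WARM-UP: A DISC

Let $D$ be a plane network whose outer face is bounded by a cycle $u_1,\dots,u_m$. Let $\ell_i$ be the length of $u_iu_{i+1}$, and let $L=\sum_i\ell_i$. Triangulate the inner faces using new vertices and edges so long that no old distance changes. Put $f_i(v)=d_D(u_i,v)$.

We extend $f_i$ to every point $w$ of the disc. Fix $\Lambda\ge3\max(1,\max_{i,v} f_i(v))$. If $w$ has barycentric coordinates $\beta_v$ in a triangle $abc$, set
$$\lambda_v(w)=\Lambda(1-\beta_v),\qquad F_i(w)=\min_{v\in\{a,b,c\}}\big(f_i(v)+\lambda_v(w)\big).$$
Some $\beta_v$ is at least $1/3$, so terms with $\beta_v=0$ can be dropped. Hence $F_i$ is well defined, continuous and piecewise linear, and it equals $f_i$ on vertices. Define the pseudometric
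$$\rho(w,w')=\max_{i,j}\big[(F_i-F_j)(w)-(F_i-F_j)(w')\big].$$
It compares the vectors of distances to the boundary up to an additive constant.

**Lemma 3.** *Each $F_i-F_j$ is monotone along each edge $ab$. The $\rho$-length of that edge is $\rho(a,b)\le2d_D(a,b)$. A cycle bounding a face of the original network has $\rho$-length at most $4L$.*

PROOF. Put $\delta_i=f_i(b)-f_i(a)$ and $\theta=\lambda_b-\lambda_a$. On the edge, $F_i=\lambda_a+f_i(a)+\min(0,\delta_i+\theta)$. So differences are monotone in $\theta$, with speed at most $1$, and they change only while $-\theta\in[\min_i\delta_i,\max_i\delta_i]$. This interval has length $\rho(a,b)\le 2d_D(a,b)$.

The function $f_i-f_{i+1}$ does not increase along a shortest path toward $u_i$, and does not decrease toward $u_{i+1}$. So its nonempty sublevel and superlevel sets are connected. By planarity, it crosses each generic value at most twice around a face. It takes values in $[-\ell_i,\ell_i]$, so its variation around the face is at most $4\ell_i$. Now sum over $i$, using $\rho(a,b)\le\sum_i|\delta_i-\delta_{i+1}|$. □

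**Lemma 4.** *Let $\Omega_1,\Omega_2,\dots$ be unions of triangles with disjoint interiors. In each $\Omega_k$, choose points at $\rho$-distance at least $s$ from each other and from $\partial\Omega_k$. The total number of chosen points is at most $80L^2/s^2$.*

PROOF. Give each triangle $abc$ the equilateral metric in which $\lambda_a-\lambda_b$ has gradient of length $1$. At a generic point $w$, the *color* of $i$ is the vertex attaining the minimum in $F_i(w)$. Let $U$ be the set of generic points at which all three colors occur. We bound its area from above and from below.

*Upper bound.* Fix $w\in U$. Color each vertex $y$ of $D$ by the $v\in\{a,b,c\}$ minimizing $\lambda_v(w)+d_D(v,y)$. The class of $v$ contains the shortest paths from $v$ to its members, so it is connected and contains $v$. The union of two classes is also connected, through an edge of the triangle. By planarity, each color therefore occupies an arc of the outer cycle. So for some $i$, the indices $1,i,i+1$ have three different colors. Let $U_i$ be the set of points where this happens.

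On $U_i$, the map $(F_i-F_1,\;F_{i+1}-F_i)$ has Jacobian of absolute value $\sqrt3/2$. Its image lies in $[-L,L]\times[-\ell_i,\ell_i]$. We claim that it is at most two-to-one.

Its value at $w$ determines the Voronoi diagram that assigns each vertex $y$ to the unique minimizer of $f_j(y)-F_j(w)$ over $j\in\{1,i,i+1\}$, leaving ties unassigned. The three cells are disjoint and connected. The vertex that is the color of $j$ lies in the cell of $j$. So the triangle containing $w$ meets all three cells. Three such triangles would give a planar drawing of $K_{3,3}$. Within one triangle, the value determines the three colors, hence the differences of the $\lambda_v$, hence $w$. This proves the claim. It follows that
$$\mathrm{area}(U)\le\sum_i 2\cdot\tfrac{2}{\sqrt3}\cdot4L\ell_i\le10L^2 .$$

*Lower bound.* Let $p\in\Omega_k$ be a chosen point and put $\psi=\rho(p,\cdot)$. This function is piecewise linear, with gradient of length at most $1$. For all but finitely many $\tau\in(0,s/2)$, the level set $\{\psi=\tau\}$ contains a polygonal Jordan curve $J$ that lies in the interior of $\Omega_k$ and surrounds $p$.

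Take $w\in J$, and indices $i,j$ with $(F_i-F_j)(w)=(F_i-F_j)(p)+\tau$. Walk straight from $p$ to a vertex $a$ attaining the minimum in $F_i(p)$, and then along a shortest path to $u_i$. On this walk, $F_i-F_j$ never exceeds its value at $p$. On the first part, this holds because $\lambda_a$ decreases and the other $\lambda_v$ do not. On the second part, it follows from the triangle inequality and Lemma 3. The walk meets $J$, so $J$ has $\rho$-length at least $\tau$.

Where only two colors occur along $J$, each $F_i-F_j$ is locally $0$ or $\pm\psi$, up to a constant. There $J$ gains no $\rho$-length. Elsewhere its $\rho$-length is at most its ordinary length. So $J\cap U$ has ordinary length at least $\tau$. By the coarea formula,
$$\mathrm{area}\big(U\cap\Omega_k\cap\{\psi<s/2\}\big)\ge\int_0^{s/2}\tau\,d\tau=s^2/8 .$$
These sets are disjoint for different chosen points. □

Thus, at accuracy $s$, about $1/s^2$ classes of points suffice. A row with one coefficient of size $s$ per class has norm $O(1)$. This balance drives the next section.

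## 5. MINOR-FREE NETWORKS

### 5.1 Almost-Embedded Networks

Fix a constant $h$. An *almost-embedded network* $H$ has the following parts.

- A triangulation $S$ of a compact connected surface $\Sigma$ of Euler genus at most $h$, with between $1$ and $h$ boundary cycles.
- For each boundary cycle $v_1,\dots,v_m$, a *vortex*. This is a graph meeting $S$ exactly in these vertices. It has a path decomposition into bags $B_1,\dots,B_m$ of size at most $h$, with $v_i\in B_i$. Different vortices are disjoint.

A *terminal* $p$ has a nonempty *site*, which is a subset of a designated triangle or of a designated bag. It also has offsets $\alpha_p(v)\in[0,1]$ for $v$ in its site. A path to or from $p$ ends at a site vertex and pays that offset. This defines $d_H$ for terminals.

**Lemma 5.** *Let $X$ and $P$ be sets of $n^{O(1)}$ terminals. Let $E:X\times P\to[0,1]$ be a minimum of $O(1)$ additive matrices. Then $A=\min(d_H,E)$ is light.*

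The proof occupies Sections 5.2–5.4. Note that $E$ itself is light, by Lemmas 1 and 2.

### 5.2 Cutting the Surface

**Bounding the depth.** Truncating edge lengths at $1$ does not change $A$. After doing so, let $\delta(v)$ be the distance from $v$ to the nearest vortex vertex. Give each terminal the level $\lfloor\delta(v)\rfloor$, for one vertex $v$ of its site. Then $A-E$ vanishes on pairs whose levels differ by at least $4$. By Lemma 1(a), we may assume that all rows have one level $j$.

Set to zero the length of every edge with no end in $\{j-2\le\delta\le j+3\}$. A path of length below $1$ from a row's site never leaves this band, so $A$ is unchanged. Every vertex of $S$ is now within distance $7$ of $\partial\Sigma$.

Finally, perturb lengths and offsets so that lengths are positive and distinct paths have distinct lengths. The change in $A$ can be made arbitrarily small, so it is light by Lemma 1(c).

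**Faces.** The shortest path from a vertex of $S$ to $\partial\Sigma$ is its *root path*. It is a shortest path of $H$, it has length at most $8$, and only its last vertex lies in a vortex. The root paths form a forest.

Join two triangles when they share an edge outside this forest. This dual graph is connected; let $T$ be a spanning tree of it. We identify each edge of $T$ with the edge of $S$ that it crosses. Let $W_0$ be the set of interior edges in neither $T$ nor the forest. By Euler's formula, $|W_0|=1-\chi(\Sigma)=O(1)$.

Let $W$ be a set of at most four edges of $T$. The *fences* of $W$ are the root paths of the ends of the edges in $W\cup W_0$. Let $\Gamma(W)$ be the union of $\partial\Sigma$, $W$, $W_0$ and the fences.

The faces of $\Gamma(W)$ correspond to the components of $T-W$, and they are open discs. Indeed, gluing triangles along a component gives a disc. The forest edges outside $\Gamma(W)$ can then be glued leaves first, and each such step identifies two adjacent boundary edges. Cutting $\Sigma$ along $\Gamma(W)$ turns each face $\Pi$ into a triangulated closed disc $\widehat\Pi$.

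**Segments.** The *corners* are the boundary ends of the fences, together with $v_1$ and $v_m$ on each boundary cycle. Let $Z(W)$ be the union of the bags at the corners; it has $O(1)$ vertices. The corners divide $\partial\Sigma$ into $O(1)$ *sides*, each incident with one face. A side $C=v_a\cdots v_b$ with $a<b$ has the *segment*
$$V_C=(B_{a+1}\cup\dots\cup B_{b-1})\setminus Z(W).$$
The side $v_mv_1$ has an empty segment.

Every vertex outside $Z(W)$ lies in exactly one of the following: a face, a segment, or the union of the fences. An edge of $H-Z(W)$ with an end in $V_C$ is either a vortex edge inside $V_C$, or an edge of $S$ in the closure of the face incident with $C$.

### 5.3 Paths That Touch a Vortex

Let $C$ be a side of a face $\Pi$ of $\Gamma(W)$. An *excursion* is a shortest path of $H$, from $y$ to $z$, such that:

- it avoids $Z(W)$;
- its inner vertices lie in $\Pi\cup V_C$, and at least one lies in $V_C$;
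- $y$ lies on a fence, and $z\notin\Pi\cup V_C$.

**Lemma 6.** *There is a thin partition of $X\times P$, with a set of $O(1)$ vertices (hubs) for each rectangle, such that the following holds. If the shortest $x$–$p$ path meets $Z(W)$ or contains an excursion, then it contains a hub of the rectangle of $(x,p)$.*

PROOF. We include $Z(W)$ in every set of hubs.

*Types.* The surface edges of an excursion lift uniquely to $\widehat\Pi$. Deleting the interior of $C=v_a\cdots v_b$ from $\partial\widehat\Pi$ leaves a path from $v_a$ to $v_b$. Its vertices split into $O(1)$ intervals, each within one fence or one side.

The ends $y$ and $z$ lie in different intervals. Otherwise they lie on one fence, and by uniqueness the excursion is part of that fence and misses $V_C$. The side $C$ and these two intervals form the *type* of the excursion. There are $O(1)$ types, so it suffices to treat one. Reversing the indices if necessary, assume that the interval of $y$ is the one nearer to $v_a$.

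For an excursion $\gamma$, let $v_{i(\gamma)}$ and $v_{j(\gamma)}$ be its first and last vertices in $V_C$. Its *first leg* runs from $y$ to $v_{i(\gamma)}$, and its *last leg* runs from $v_{j(\gamma)}$ to $z$. Each leg cuts $\widehat\Pi$ in two. The two legs do not cross, so $i(\gamma)\le j(\gamma)$. We use the following fact.

($*$) If a subpath of an excursion joins boundary vertices strictly on opposite sides of a leg with end $v_k$, then it contains an inner vertex of that leg or a vertex of $B_k$.

To see this, note that a surface portion avoiding the leg stays on one side of it. A vortex portion avoiding $B_k$ stays in the bags before $k$ or in the bags after $k$.

*Each row has few first indices.* Fix $x$, and consider the excursions on shortest paths from $x$. Let $\gamma^*$ have the largest first index $k$, and let $\gamma$ have a smaller one. Apply ($*$) to the part of $\gamma$ after $v_{i(\gamma)}$ and the first leg of $\gamma^*$.

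Suppose this part contains an inner vertex $w$ of the leg. Walk from $w$ back toward $x$ along the unique shortest path. According to $\gamma$, the first vertex outside $\Pi$ lies in $V_C$. According to $\gamma^*$, it lies on a fence. This is a contradiction.

Hence all these excursions meet $B_k\cap V_C$. Two of them that share a vertex of this set agree before it. So $i(\gamma)$ takes at most $h$ values $i_1(x),\dots,i_h(x)$. Symmetrically, on shortest paths to $p$, the index $j(\gamma)$ takes at most $h$ values $j_1(p),\dots,j_h(p)$.

*Overlapping excursions meet each other's bags.* Let $\mathcal E_\theta$ be the set of excursions with $i(\gamma)\le\theta\le j(\gamma)$. Put $B(\gamma)=B_{i(\gamma)}\cup B_{j(\gamma)}$. We claim that for $\gamma,\gamma'\in\mathcal E_\theta$, either $\gamma$ meets $B(\gamma')$ or $\gamma'$ meets $B(\gamma)$.

Suppose not. Write $i,j$ and $i',j'$ for their indices, with $i\le i'$. Then $i<i'<j$ and $j\ne j'$. By ($*$), $\gamma$ contains a vertex $w$ of the first leg of $\gamma'$. There are two cases, and ($*$) applies again in each.

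- If $j'<j$, then $\gamma$ contains a vertex $w'$ of the last leg of $\gamma'$.
- If $j<j'$, then the part of $\gamma'$ from $v_{i'}$ to $v_{j'}$ contains a vertex $w'$ of the last leg of $\gamma$.

In both cases $w$ and $w'$ lie on both paths, and $v_{i'}$ lies between them on $\gamma'$. By uniqueness, $\gamma$ contains $v_{i'}\in B(\gamma')$. This contradiction proves the claim.

*A small hitting set.* Suppose $\mathcal E_\theta$ is nonempty. By the claim and the minimax theorem, there is a distribution on $\gamma'\in\mathcal E_\theta$ such that each fixed $\gamma\in\mathcal E_\theta$ meets $B(\gamma')$ with probability at least $1/2$. A uniform vertex of $B(\gamma')$ then lies on $\gamma$ with probability at least $1/(4h)$.

Unique shortest paths have VC-dimension at most $2$: of three vertices on one path, the outer two force the middle one. The $\varepsilon$-net theorem [19] therefore gives $O(h\log 2h)$ vertices meeting every member of $\mathcal E_\theta$.

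*The partition.* Apply Lemma 2(a) to each of the $h^2$ pairs $i_k(x),j_l(p)$, and take the common refinement. For every threshold $\theta$ that a rectangle receives, add the hitting set of $\mathcal E_\theta$ to its hubs. An excursion on the $x$–$p$ path has indices $i_k(x)\le j_l(p)$ for some $k,l$, so it belongs to one of these families. □

### 5.4 Proof of Lemma 5

Place each terminal at a node of $T$. If its site is in a triangle, use that triangle. If its site is in $B_i$, use a triangle containing a boundary edge at $v_i$.

By Lemmas 1(a) and 2(b), only two cases remain. In the first, all terminals are at one triangle. Then all sites lie in a set of $O(1)$ vertices, so $A$ is a minimum of $O(1)$ additive matrices and is light.

In the second, an edge $e$ of $T$ separates the rows from the columns. Let $R$ be the face of $\Gamma(\{e\})$ that contains the triangles of the columns.

**A disc of bounded perimeter.** The boundary of $\widehat R$ has $O(1)$ maximal runs of edges of $\partial\Sigma$. Join the ends of each run by a new path of two unit edges, drawn outside $\widehat R$. The resulting plane network $D$ has perimeter $L=O(1)$, and we use the notation of Section 4 for it. Each run lies on a face, so it has $\rho$-length $O(1)$ by Lemma 3.

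For a row $x$ and a point $w$ of $D$, define
$$g(x,w)=\min_i\big(d_H(x,u_i)+F_i(w)\big),$$
where $u_i$ ranges over the outer vertices that belong to $\widehat R$. Two properties follow from the definitions.

(G1) As $x$ varies, $g(x,w)-g(x,w')$ stays in an interval of length $\rho(w,w')$.

(G2) For a vertex $v$ of $\widehat R$, we have $g(x,v)\ge\min(d_H(x,v),1)$.

If the site of $p$ is in a triangle, put $g_0(x,p)=\min_v(g(x,v)+\alpha_p(v))$, with $v$ ranging over the site in the lifted triangle. Since $\Lambda\ge3$, the simplex spanned by the site has a point $w_p$ at which $\lambda_v(w_p)-\alpha_p(v)$ is the same for all site vertices $v$. Then $g_0(x,p)-g(x,w_p)$ depends only on $p$.

If the site of $p$ is in a bag, put $g_0(x,p)=1$, and let $w_p$ be any point of its triangle.

**Regions.** Let $K=\lceil\log|P|\rceil$. For $0\le k\le K$, mark $O(2^k)$ edges of the runs so that every unmarked subpath has $\rho$-length at most $2^{-k}$. Keep all earlier marks.

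Root $T$ arbitrarily. Take the triangles at the marked edges and at $e$, and close this set under lowest common ancestors. Delete all edges of $T$ incident with the resulting set. The remaining components inside $R$ are the *regions* of level $k$. There are $O(2^k)$ of them, they refine the regions of level $k-1$, and each is incident with at most three deleted edges.

A region $\Omega$ is a face of $\Gamma(W_\Omega)$, where $W_\Omega$ consists of its incident deleted edges and $e$. By Lemma 3, its boundary walk has $\rho$-length $O(1)$ in $D$. The inner vertices of each of its sides have $\rho$-diameter at most $2^{-k}$. Indeed, either the side is unmarked, or $\Omega$ is one triangle and the side has at most one inner vertex.

**An exact formula.** For a side $C$ of $\Omega$ that has inner vertices, let
$$g_C(x,p)=\min_{v\text{ inner vertex of }C}\big(g(x,v)+d_H(v,p)\big).$$
Let $Y$ be the set of hubs that Lemma 6, applied to $W_\Omega$, assigns to $(x,p)$. We claim that for every column $p$ placed in $\Omega$,
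$$A(x,p)=\min\Big\{E(x,p),\ \min_{y\in Y}\big(d_H(x,y)+d_H(y,p)\big),\ g_0(x,p),\ \min_C g_C(x,p)\Big\}. \tag{2}$$

By (G2) and $E\le1$, the right side is at least $A(x,p)$. For the converse, take the shortest $x$–$p$ path. If it meets $Z(W_\Omega)$ or contains an excursion for $W_\Omega$, the hub term equals $d_H(x,p)$. Suppose it does neither.

Since $Z(\{e\})\subseteq Z(W_\Omega)$, the path must meet a fence of $\{e\}$. Let $u$ be its last vertex on such a fence. After $u$, the path stays in $R$ and the segments of $R$.

If no vortex vertex follows $u$, the rest of the path lifts to $\widehat R$ and starts at an outer vertex. Then $g_0(x,p)\le d_H(x,p)$.

Otherwise, let $v$ be the first vortex vertex after $u$. It is an inner vertex of a side $C$ of $\Gamma(W_\Omega)$, and $g(x,v)\le d_H(x,v)$. Suppose $C$ belongs to a face $\Pi\neq\Omega$. Follow the path from $v$ in both directions until it leaves $\Pi\cup V_C$. Going backward, it leaves at a fence vertex, at the latest at $u$. Going forward, it also leaves, because the site of $p$ avoids $\Pi\cup V_C$. This gives an excursion, which we excluded. So $C$ is a side of $\Omega$, and $g_C(x,p)\le d_H(x,p)$. This proves (2).

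**Classes.** Put $s=2^{-k}$. In each region of level $k$, choose a maximal set of points as in Lemma 4. Add $O(1/s)$ points spaced at most $s$ apart along its boundary walk. The $\rho$-balls of radius $2s$ around these *centers* cover the region. By Lemma 4, level $k$ has $O(4^k)$ centers in total.

Link each $w_p$ to a level-$K$ center of its region within distance $2^{1-K}$. Link each level-$(k+1)$ center to a level-$k$ center of the enclosing region within distance $2^{1-k}$. A *class* of level $k$ consists of the columns that lead to one center and have the same kind of site. The classes are nested, and level $k$ has $O(4^k)$ of them. Each $w_p$ is within $4\cdot2^{-k}$ of its center.

**Telescoping.** By (G1), on a class of level $k$, each of $g_0$ and the $g_C$ is within $4\cdot2^{-k}$ of an additive matrix. Substitute these additive matrices in (2) and call the result $A_k$. Then $|A-A_k|\le4\cdot2^{-k}$ entrywise.

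Fix a class of level $k\ge1$. By Lemmas 6 and 2(a), its submatrix has a thin partition on whose rectangles both $A_k$ and $A_{k-1}$ are additive. Over all classes, each column meets $\log^{O(1)}n$ rectangles and each row meets $4^k\log^{O(1)}n$. On each rectangle, $A_k-A_{k-1}$ is additive with entries $O(2^{-k})$. By Lemma 1(a,b), this difference is light, since $\sqrt{4^k}\cdot2^{-k}=1$.

The matrix $A_0$ is light for the same reason, and $A-A_K$ is light by Lemma 1(c). So $A$ is a sum of $O(\log n)$ light matrices. □

### 5.5 One Scale in a General Network

We use the following form of the Robertson–Seymour structure theorem [10, Theorem 4]. The *torso* of a part $V_t$ of a tree decomposition is its induced subgraph, with each intersection $V_t\cap V_{t'}$ with an adjacent part made into a clique.

> For each $r\ge5$ there is an $h$ such that every $K_r$-minor-free graph has a tree decomposition with the following properties. After deleting a set $A_t$ of at most $h$ vertices, the torso of $V_t$ consists of a graph embedded in a surface of Euler genus at most $h$, and at most $h$ disjoint vortices. These have bags of size at most $h$ and are attached along discs in faces. For each neighbor $t'$, the set $(V_t\cap V_{t'})\setminus A_t$ lies in a vortex bag, or in a vertex, edge or facial triangle of the embedded graph.

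**Lemma 7.** *Take $n^{O(1)}$ rows $(x,\sigma)$ whose bandwidths lie in one interval $(2^{j-1},2^j]$, and $n^{O(1)}$ vertices $p$ as columns. The matrix $(1-d(x,p)/\sigma)_+$ is light.*

PROOF. Rescale so that $j=0$. The entries equal $1-\min(d(x,p),\sigma)/\sigma$, so it suffices to show that $\min(d,\sigma)$ is light. Place each vertex at a part containing it. By Lemmas 1(a) and 2(b), we may assume that all row-to-column paths of the decomposition tree pass through one node $t$. Then every $x$–$p$ path in $G$ meets $V_t$.

Give each edge of the torso the length $d$ between its ends, and delete $A_t$. Remove the vortex discs from the surface. Join consecutive attachment vertices along each disc by new paths; a new boundary vertex gets a copy of the preceding bag, together with itself. Add vertices and edges to obtain a triangulation. All new edges have length $1$. If there is no vortex, remove one triangle and put its three vertices in each of three bags. The result is an almost-embedded network $H$, with a larger constant $h$.

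The original facial triangles can be kept intact, apart from $O(1)$ exceptions whose faces contain a vortex disc or are not discs. Let $A'$ consist of $A_t$ and the vertices of these exceptions. Put
$$E(x,p)=\min\Big(\sigma,\ \min_{a\in A'}\big(d(x,a)+d(a,p)\big)\Big).$$

For a vertex $y$ placed at $t$, let $I_y=\{y\}$. Otherwise let $I_y=V_t\cap V_{t'}$, where $t'$ is the neighbor of $t$ toward $y$. Make $y$ a terminal with site $I_y\setminus A'$ and offsets $\min(d(y,v),1)$. If that set is empty, use an arbitrary vertex with offset $1$.

A terminal path in $H$ of length below $1$ gives a walk of the same length in $G$. Conversely, a shortest $x$–$p$ path in $G$ either meets $A'$, or its vertices in $V_t$ form a terminal path in $H$ that is no longer. Hence $\min(d,\sigma)=\min(d_H,E)$, and Lemma 5 applies. □

### 5.6 All Bandwidths

Edge lengths may span arbitrarily many scales. We remove this dependence by charging each vertex for only logarithmically many of them.

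**Theorem 1.** *For every $r\ge5$ there is a $c$ with the following property. Let $U$ be a set of $n\ge4$ vertices in a $K_r$-minor-free network, and let $t=\log^c n$. There is a map $\Phi:U\to[-1,1]^{tn}$ such that:*

- *each $\Phi(p)$ has at most $t$ nonzero entries;*
- *for every $x\in U$, every $\sigma>0$ and every admissible $\kappa$, some vector $u$ with $\|u\|_2\le t\|\kappa\|$ satisfies*
$$\kappa\big(d(x,p)/\sigma\big)=\langle u,\Phi(p)\rangle\qquad\text{for all }p\in U.$$

PROOF. Call a triangle-kernel row $(x,\sigma)$ *basic* if $\sigma=d(x,p)$ for some $p\in U\setminus\{x\}$. There are fewer than $n^2$ basic rows. For fixed $x$, the row is piecewise linear in $1/\sigma$ with these breakpoints. So every row is a convex combination of basic rows and the all-ones row. By (1), it suffices to show that the matrix of basic rows is light. Unused coordinates can then be discarded.

A *$j$-cluster* is a component of the graph on $U$ that joins points at distance at most $2^j$. A row with $\sigma\in(2^{j-1},2^j]$ is supported on the $j$-cluster of $x$.

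Let $q=\lceil2\log n\rceil+1$. We treat each residue of $j$ modulo $q$ separately. The *children* of a $j$-cluster are the $(j-q)$-clusters inside it. A child has diameter at most $n2^{j-q}\le\sigma/n$. On each child, replace the entries of the row by the entry at a fixed representative. The error matrix is light by Lemma 1(c).

For a $j$-cluster $C$, let $C^*$ be a largest child. Write each of its rows as $\beta\mathbf 1_C$ plus a remainder supported on $C\setminus C^*$, where $\beta\in[0,1]$ is the value on $C^*$.

The clusters are intervals in a suitable ordering of $U$. Each is a disjoint union of $O(\log n)$ dyadic intervals, so the rows $\beta\mathbf 1_C$ form a light matrix.

For fixed $j$ and $C$, the remainders form a light matrix, by Lemmas 7 and 1. Each row belongs to one pair $(j,C)$. Each column lies in $C\setminus C^*$ for at most $\log n$ pairs, because its cluster at least doubles in size each time. Lemma 1(a) completes the proof. □

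## 6. CORESETS AND SKETCHES

### 6.1 Coresets

As in [27], we first sample and then halve repeatedly. The next lemma removes the dependence on $N$.

**Lemma 8.** *On any $n$ data points, the vectors $\big((1-d(x,p)/\sigma)_+\big)_p$, over all $x$ and $\sigma$, are covered by $n^{O(1)}$ sets of $\ell_\infty$-diameter $O(1/n)$.*

**Theorem 2.** *For $0<\varepsilon\le1/4$, every data set $P$ in a $K_r$-minor-free network has an oblivious $\varepsilon$-approximation of size $\frac1\varepsilon\log^{O(1)}\frac1\varepsilon$. It can be constructed, with constant probability, in $O(|P|)+\varepsilon^{-O(1)}N\log N$ time.*

PROOF. The triangle kernel is an average of indicators of balls. So a sample of size $O(1/\varepsilon^2)$, chosen to be a power of two, is an oblivious $\varepsilon/2$-approximation with probability at least $0.9$ [18]. Run Dijkstra's algorithm from each sampled point.

Suppose $n$ points remain. List the rows $(x,\sigma)$ with $x$ any vertex and $\sigma$ a positive distance from $x$ to a remaining point. Every other row is a convex combination of these and the all-ones row. Greedily select listed rows until each is within $O(1/n)$ of a selected one. By Lemma 8, only $n^{O(1)}$ rows are selected.

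Apply Theorem 1 to the remaining points and the centers of the selected rows. It shows that the selected matrix factors as $\langle u_x,v_p\rangle$, with all Euclidean norms $\log^{O(1)}n$. Semidefinite programming finds such a factorization [20], so the algorithm never computes the decomposition of Section 5.

Pair the points arbitrarily. Given vectors of norm at most $1$, the Gram–Schmidt walk [4] finds signs in polynomial time whose signed sum is $O(1)$-subgaussian. Apply it to the rescaled differences $v_p-v_{p'}$ of the pairs, and keep from each pair the point with positive sign. By a union bound, with probability at least $1-1/n$ the average of every row changes by at most $(\log^{O(1)}n)/n$.

These errors grow geometrically as $n$ halves. Stopping at size $k$ therefore gives total error $(\log^{O(1)}k)/k$. This is at most $\varepsilon/2$ for a suitable $k=\frac1\varepsilon\log^{O(1)}\frac1\varepsilon$. □

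### 6.2 Streaming and Distributed Data

A coreset does not survive deletions. For these we use the sparsity of $\Phi$, which Theorem 2 did not need. Take $U$ to be all vertices. The network and its feature map are fixed in advance and are not counted as part of the sketch.

**Theorem 3.** *Every $K_r$-minor-free network has a randomized linear sketch with $\frac1\varepsilon\log^{O(1)}N$ counters. Inserting or deleting a point changes $\log^{O(1)}N$ counters, and sketches are merged by addition. For any fixed data set, with probability at least $1-1/N$, the sketch determines $\mathrm{KDE}_P(x)$ within $\varepsilon\|\kappa\|$ for all $x$, all $\sigma$ and all admissible $\kappa$.*

PROOF. Let $z=\sum_{p\in P}\Phi(p)$, so that $\|z\|_1\le t|P|$. Store $|P|$ and two independent groups of $O(\log N)$ CountSketch tables for $z$ [7], each with $w$ buckets. We subtract the large coordinates before estimating inner products, as in [14].

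Put $\eta=4t|P|/w$. By Markov's inequality, one table estimates a coordinate within $\eta$ with probability at least $3/4$. Medians over the first group estimate all coordinates within $\eta$, with high probability. Replace estimates of absolute value below $2\eta$ by zero, and call the result $\hat z$. Then $|z_i-\hat z_i|\le\min(|z_i|,3\eta)$. Hence
$$\|z-\hat z\|_2^2\le3\eta\|z\|_1\le12t^2|P|^2/w .$$

By linearity, the second group yields tables for $z-\hat z$. For a basic row with vector $u$, each table gives an unbiased estimate of $\langle u,z-\hat z\rangle$ with variance at most $2\|u\|_2^2\|z-\hat z\|_2^2/w$. The median has error at most $10t^2|P|/w$ with high probability. Add $\langle u,\hat z\rangle$, choose $w=\lceil10t^2/\varepsilon\rceil$, and take a union bound over the basic rows.

Every other query is a linear combination of basic rows and the all-ones row, with total absolute weight at most $\|\kappa\|$. □

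**Private release.** Replacing one data point changes $z$ by at most $2t$ in $\ell_1$. So adding Laplace noise of scale $2t/\alpha$ to each coordinate is $\alpha$-differentially private [11]. Bernstein's inequality and the same union bound give error $\|\kappa\|\log^{O(1)}N/(\alpha|P|)$ for all queries at once.

### 6.3 Lower Bounds

Every oblivious $\varepsilon$-approximation of $k<1/\varepsilon$ distinct vertices contains all of them. At a tiny bandwidth, an omitted vertex has error $1/k$. At that bandwidth, error below $1/(2k)$ also identifies a $k$-point set, so any summary needs $\Omega(1/\varepsilon)$ bits when $N\ge1/\varepsilon$. The excluded minor is necessary as well.

**Theorem 4.** *Suppose a class of graphs has every complete graph as a minor of some member. For every $a$, some member admits edge lengths for which, at error $1/20$, coresets need $\Omega(a)$ points and arbitrary summaries need $\Omega(a)$ bits. This holds for the triangle kernel at a single bandwidth.*

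PROOF. Assume $a$ is even, and take a member with a $K_{a,2^a}$ minor. Index the large side by the subsets $I\subseteq[a]$. Give the edge from $i$ to $x_I$ length $1$ if $i\in I$, and length $2$ otherwise. Make the contracted edges very short and the unused edges very long. At $\sigma=2$, the kernel between $x_I$ and $i$ is arbitrarily close to $\frac12\mathbf 1[i\in I]$.

If a coreset of $[a]$ omits a set $I$ of at least $a/2$ points, its error at $x_I$ is nearly $1/4$ or more.

For general summaries, take $2^{\Omega(a)}$ sets of size $a/2$ whose pairwise symmetric differences have size at least $a/4$. The estimates of two such sets $I,I'$ differ at $x_I$ by nearly $1/8$ or more. So the summary identifies the set. □

## 7. CONCLUSION

For a class of graphs with arbitrary edge lengths, there are only two possibilities. If the class excludes a minor, kernel density estimates have oblivious summaries of size near-linear in $1/\varepsilon$, as in the Euclidean plane. Otherwise no bound in terms of $\varepsilon$ exists.

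The exponent $c(r)$ is large, and we have not tried to make the constructions practical. It remains open whether the results extend to directed networks, or to Lipschitz kernels whose slope has unbounded variation. The optimal exponent for the Ball kernel on networks is also open.

## 9. APPENDIX

PROOF OF LEMMA 1. For (a), use disjoint coordinates for different rectangles. For (b), fix a row $x_0$ and a column $p_0$, and take
$$u_x=\big(M(x,p_0),\,2s\big),\qquad \Phi(p)=\Big(1,\ \frac{M(x_0,p)-M(x_0,p_0)}{2s}\Big).$$
For (c), let $\Phi(p)$ be a standard basis vector and let $u_x$ be the row itself. □

PROOF OF LEMMA 2. For (a), replace the numbers by their ranks among the distinct values, written in binary. Group pairs by their longest common prefix and the bits that follow it. Each group is a rectangle, and each row and column meets $O(\log n)$ groups. In a group with $a\le b$, take $\theta=\max a$. Comparing two additive matrices amounts to comparing a function of $x$ with a function of $p$, which gives the last assertion.

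For (b), choose a node $t$ whose removal leaves at most half of the occupied nodes in each component. Label rows and columns by their component, with a separate label for $t$. Pairs with different labels are partitioned by binary prefixes as in (a). Pairs placed at $t$ form one rectangle. Recurse inside each component; the depth is $O(\log n)$. For maximum degree $3$, use one rectangle for each pair of different labels. □

PROOF OF LEMMA 8. By the VC-dimension bound and Sauer's lemma, balls have $m^{O(1)}$ distinct intersections with any $m$ vertices of a $K_r$-minor-free network.

Suppose first that no distance between data points lies in $[\sigma/n,2\sigma]$. The support of the row has diameter below $2\sigma$, hence below $\sigma/n$. So the row is determined within $O(1/n)$ by its support and one multiple of $1/n$. This gives $n^{O(1)}$ possibilities.

Otherwise $\sigma\in[\lambda/2,n\lambda]$ for a distance $\lambda$ between data points. Round $\sigma$ to a power of $1+1/n$. This changes entries by at most $1/n$ and leaves $O(n^3\log n)$ bandwidths. For each of them, attach to every data point $n$ pendant edges, of lengths $i\sigma/n$ for $1\le i\le n$. The network remains $K_r$-minor-free. The intersection of the ball of radius $\sigma$ around $x$ with the $n^2$ new vertices determines the row within $1/n$. Again there are $n^{O(1)}$ possibilities. □
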